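# A Short Proof of the Factored Forms of the Schatten-2/3 and Schatten-1/2 Quasi-Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Shang, Liu and Cheng showed that the minima of $\|U\|_*\|V\|_F$ and $\|U\|_*\|V\|_*$ over all factorizations $X=UV^T$ are the Schatten-$2/3$ and Schatten-$1/2$ quasi-norms of $X$. Their proof aligns the singular vectors of three matrices, and a shorter later proof rests on Horn's product inequalities and majorization. We give a self-contained proof that needs neither approach. One QR decomposition splits each singular value of $X$ exactly into the product of two positive numbers, one from each factor. The norms of the factors bound these numbers directly, and each identity then follows from one line of scalar inequalities. The argument also extends to all positive exponents and any number of factors.

## 1 Introduction

Low-rank recovery problems are commonly solved by replacing the rank with a function of the singular values. The nuclear norm is the usual convex choice (Recht, Fazel, and Parrilo 2010), while the Schatten-$p$ quasi-norms with $0<p<1$ follow the rank more closely. For large matrices it helps to express such a penalty through two thin factors, as Srebro, Rennie, and Jaakkola (2004) did for the nuclear norm. The main result of Shang, Liu, and Cheng (2016a), their Theorems 1 and 2, provides such expressions for $p=2/3$ and $p=1/2$.

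The difficult step is to show that no factorization $X=UV^T$ is cheaper than the one obtained from the singular value decomposition (SVD) of $X$. Shang, Liu, and Cheng (2016a) connect the SVDs of $X$, $U$ and $V$ through four auxiliary matrices, prove a concavity lemma for the diagonal of a rotated matrix, and estimate the resulting double sums. They later adapted this method to other exponents (2016b). Xu, Lin, and Zha (2017) gave the simplest earlier proof that we know. It applies the scalar Hölder inequality after quoting

$$\sum_i\sigma_i^p(UV^T)\le\sum_i\sigma_i^p(U)\,\sigma_i^p(V),\qquad p>0, \tag{1}$$

from Horn and Johnson (1991, Theorem 3.3.14). However, (1) contains all of the matrix analysis. Its standard proof first establishes the product inequalities of Horn (1950), and then passes from products to sums by majorization. The recent treatment of deep factorizations by Kamber and Parhi (2026) also follows this route.

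In a related direction, Fan et al. (2019) and Giampouras et al. (2020) obtained formulas that penalize the columns of the factors, the latter from a subadditivity theorem for concave functions of singular values. These formulas give the case $p=2/3$ after a rotation that makes the columns of $U$ orthogonal. They do not give $p=1/2$ in the same way, because one rotation need not orthogonalize both factors. This raises a question: *can both identities be proved without comparing the singular values of the product with those of its factors?*

We show that they can. In suitable orthonormal bases, the compressions of the two factors are $\Sigma T^{-1}$ and $T$, where $\Sigma$ holds the singular values of $X$ and $T$ is triangular. Their diagonal entries are therefore $\sigma_i/t_i$ and $t_i$, and taking traces leaves a problem about positive numbers.

Keeping the factors triangular is a familiar device for computing the SVD of a product (Heath et al. 1986; Golub, Sølna, and Van Dooren 2000). The textbook proof of Horn's inequalities also begins by compressing the factors, but it continues with determinants. Our contribution is the observation that one triangular compression, followed by traces, already proves the theorems. The statements themselves are all known.

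## 2 Notations and Background

Let $X\in\mathbb R^{m\times n}$ have rank $r$. We write its thin SVD as

$$X=L\Sigma R^T,\qquad L^TL=R^TR=I_r,\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r),\quad\sigma_i>0.$$

For $p>0$, put $\|X\|_{S_p}=(\sum_i\sigma_i^p)^{1/p}$. The cases $p=1$ and $p=2$ are the nuclear norm $\|X\|_*$ and the Frobenius norm $\|X\|_F$. A *quasi-norm* satisfies the axioms of a norm, with the triangle inequality weakened to $\|X+Y\|\le C(\|X\|+\|Y\|)$ for a constant $C$.

Besides the SVD, we use two elementary facts. First, the Gram–Schmidt process writes any matrix with independent columns as $QT$, where $Q$ has orthonormal columns and $T$ is upper triangular with positive diagonal. This is the QR decomposition.

Second, if $P$ and $Q$ each have $r$ orthonormal columns, then every matrix $A$ of compatible size satisfies

$$\operatorname{Tr}(P^TAQ)\le\|A\|_*,\qquad \|P^TAQ\|_F\le\|A\|_F. \tag{2}$$

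Both bounds hold because $P^T$ and $Q^T$ do not lengthen vectors. For the first, an SVD $A=\sum_k s_kx_ky_k^T$ gives $\operatorname{Tr}(P^TAQ)=\sum_k s_k\langle P^Tx_k,Q^Ty_k\rangle\le\sum_k s_k$. For the second, apply $P^T$ to the columns of $A$, and then $Q^T$ to the rows of the result.

## 3 Factored Schatten Quasi-Norms

The definitions and statements in this section are those of Shang, Liu, and Cheng (2016a), with the same numbering. Fix any $d\ge r$. Each minimum ranges over all $U\in\mathbb R^{m\times d}$ and $V\in\mathbb R^{n\times d}$ with $X=UV^T$. In particular, the factors may have rank greater than $r$.

### 3.1 Frobenius/Nuclear Hybrid Quasi-Norm

**Definition 1.** $\|X\|_{\mathrm{F/N}}:=\min\|U\|_*\|V\|_F$.

**Theorem 1.** *The function $\|\cdot\|_{\mathrm{F/N}}$ is a quasi-norm, and $\|X\|_{\mathrm{F/N}}=\|X\|_{S_{2/3}}$ for every $X$.*

The following additive form is the one used as a regularizer.

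**Property 1.**

$$\|X\|_{\mathrm{F/N}}=\min\left(\frac{2\|U\|_*+\|V\|_F^2}{3}\right)^{3/2}.$$

### 3.2 Bi-Nuclear Quasi-Norm

**Definition 2.** $\|X\|_{\mathrm{BiN}}:=\min\|U\|_*\|V\|_*$.

**Theorem 2.** *The function $\|\cdot\|_{\mathrm{BiN}}$ is a quasi-norm, and $\|X\|_{\mathrm{BiN}}=\|X\|_{S_{1/2}}$ for every $X$.*

**Property 2.**

$$\|X\|_{\mathrm{BiN}}=\min\left(\frac{\|U\|_*+\|V\|_*}{2}\right)^2=\min\frac{\|U\|_*^2+\|V\|_*^2}{2}.$$

The next section proves all four statements, including the attainment of each minimum.

## 4 Proofs of Theorems 1 and 2 and Properties 1 and 2

For $X=0$, the zero factors attain every minimum, so assume $r\ge1$. Both identities come from the following lemma.

**Lemma 1.** *If $X=UV^T$, then there are $t_1,\dots,t_r>0$ such that*

$$\sum_i\frac{\sigma_i}{t_i}\le\|U\|_*,\qquad \sum_i t_i\le\|V\|_*,\qquad \sum_i t_i^2\le\|V\|_F^2.$$

*Proof.* Since $U(V^TR)=L\Sigma$ has rank $r$, the $r$ columns of $V^TR$ are independent. Take the QR decomposition $V^TR=QT$ and put $t_i=T_{ii}>0$. Then $UQT=L\Sigma$, so

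$$L^TUQ=\Sigma T^{-1},\qquad Q^TV^TR=T.$$

Because $T$ is triangular, the diagonal entries of $\Sigma T^{-1}$ are $\sigma_i/t_i$. The first two claims are the trace bound in (2) for these two matrices. The third is $\sum_it_i^2\le\|T\|_F^2\le\|V\|_F^2$. ∎

**The Frobenius/nuclear identities.** For any factorization, Hölder's inequality, Lemma 1 and the AM–GM inequality give

$$\sum_i\sigma_i^{2/3}=\sum_i\Big(\frac{\sigma_i}{t_i}\Big)^{2/3}(t_i^2)^{1/3}\le\big(\|U\|_*\|V\|_F\big)^{2/3}\le\frac{2\|U\|_*+\|V\|_F^2}{3}. \tag{3}$$

Take $U=L\Sigma^{2/3}$ and $V=R\Sigma^{1/3}$, each padded with $d-r$ zero columns. Then $\|U\|_*=\|V\|_F^2=\sum_i\sigma_i^{2/3}$, so equality holds throughout. Raising (3) to the power $3/2$ proves the identities in Theorem 1 and Property 1.

**The bi-nuclear identities.** With the Cauchy–Schwarz inequality in place of Hölder's,

$$\sum_i\sigma_i^{1/2}=\sum_i\Big(\frac{\sigma_i}{t_i}\Big)^{1/2}t_i^{1/2}\le\big(\|U\|_*\|V\|_*\big)^{1/2}\le\frac{\|U\|_*+\|V\|_*}{2}\le\left(\frac{\|U\|_*^2+\|V\|_*^2}{2}\right)^{1/2}. \tag{4}$$

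Take $U=L\Sigma^{1/2}$ and $V=R\Sigma^{1/2}$, padded in the same way. Then $\|U\|_*=\|V\|_*=\sum_i\sigma_i^{1/2}$, so equality holds throughout. Squaring (4) proves the identities in Theorem 2 and Property 2.

**The quasi-norm axioms.** Both functions have now been identified with $\|\cdot\|_{S_p}$, for $p=2/3$ or $1/2$. They are therefore absolutely homogeneous and vanish only at $0$.

Given $X_1$ and $X_2$, take the optimal factorizations $X_j=U_jV_j^T$ above, and set $U=[U_1,U_2]$ and $V=[V_1,V_2]$. Then $X_1+X_2=UV^T$. Under this concatenation, squared Frobenius norms add, and nuclear norms are subadditive by the triangle inequality. Since (3) and (4) hold for every inner dimension, they give

$$\|X_1+X_2\|_{S_p}^p\le\|X_1\|_{S_p}^p+\|X_2\|_{S_p}^p. \tag{5}$$

By convexity of $x\mapsto x^{1/p}$, the weakened triangle inequality holds with $C=2^{1/p-1}$. This completes the proofs. ∎

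## 5 Proof Analysis

### 5.1 Comparison with Earlier Proofs

Inequality (1) cannot be proved term by term. For example, let

$$U=\begin{pmatrix}1&-1\\0&1\end{pmatrix},\qquad V^T=\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$

Then $X=I_2$, but $\sigma_2(U)\sigma_2(V)=(3-\sqrt5)/2<1=\sigma_2(X)$. This is why the route through (1) compares all partial products and then uses majorization.

Lemma 1 works with triangular diagonal entries instead, and for these the termwise relation $\sigma_i=(\sigma_i/t_i)\,t_i$ is exact. In the example, $L=R=I_2$ gives $t_1=t_2=1$. The table lists what each proof needs beyond the SVD and the final scalar inequalities.

| Proof | Matrix ingredients of the lower bound |
|---|---|
| Shang, Liu, and Cheng (2016a) | Alignment of three SVDs through four auxiliary matrices; a Jensen-type lemma for rotated diagonals; double-sum estimates using row and column sums |
| Xu, Lin, and Zha (2017), including the proof of (1) | Horn's inequalities, by determinants and interlacing or by exterior powers; the passage from weak log-majorization to sums of powers |
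| Section 4 | One QR decomposition and the bounds (2) |

In addition, the original verification of the quasi-norm axioms uses constants that grow with the rank. Our argument gives $\sqrt2$ for F/N and $2$ for BiN. These are optimal when $m,n\ge2$, as $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$ show. Inequality (5) is a case of a classical inequality of Rotfel'd (1969), which here is a consequence of the proof.

### 5.2 General Exponents

The proof through (1) also covers other exponents and more factors. The triangular argument reaches the same generality, and so reproves the following result of Shang, Liu, and Cheng (2016b) and Xu, Lin, and Zha (2017).

**Theorem 3.** *Let $M\ge2$, let $0<p_1,\dots,p_M<\infty$, and put $1/p=\sum_j1/p_j$. Over all factorizations $X=A_1\cdots A_M$ with prescribed inner dimensions, each at least $r$,*

$$\|X\|_{S_p}=\min\prod_j\|A_j\|_{S_{p_j}}=\min\Big(\sum_j\frac{p}{p_j}\|A_j\|_{S_{p_j}}^{p_j}\Big)^{1/p}.$$

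Its proof is given in the Supplementary Materials. Section 4 does not depend on it.

## 6 Conclusions

We derived the Frobenius/nuclear and bi-nuclear formulas, their additive forms and the quasi-norm axioms from one QR decomposition and scalar inequalities. The proof holds for every inner dimension $d\ge\operatorname{rank}(X)$, and it uses no determinants, interlacing or majorization. Repeating the QR step gives the known formulas for arbitrary exponents and longer products.

## Supplementary Materials

### Proof of Theorem 3

We first prove a standard extension of (2).

**Lemma 2.** *If $P$ and $Q$ each have $r$ orthonormal columns and $q\ge1$, then $\sum_i|(P^TAQ)_{ii}|^q\le\|A\|_{S_q}^q$.*

*Proof.* Take an SVD $A=\sum_ks_kx_ky_k^T$ and put $w_{ik}=|(P^Tx_k)_i(Q^Ty_k)_i|$. By the Cauchy–Schwarz and Bessel inequalities, every row sum and every column sum of $(w_{ik})$ is at most $1$. Convexity of $s\mapsto s^q$, with any remaining weight placed at $s=0$, gives

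$$|(P^TAQ)_{ii}|^q\le\Big(\sum_kw_{ik}s_k\Big)^q\le\sum_kw_{ik}s_k^q.$$

Summing over $i$ proves the claim. ∎

*Proof of Theorem 3.* We may assume $X\ne0$. Put $Q_M=R$, and for $j=M,\dots,2$ take the QR decomposition $A_jQ_j=Q_{j-1}T_j$. At each step, $A_jQ_j$ has independent columns because

$$L\Sigma=A_1\cdots A_{j-1}(A_jQ_j)\,T_{j+1}\cdots T_M$$

has rank $r$. Finally, put $Q_0=L$ and $T_1=L^TA_1Q_1=\Sigma(T_2\cdots T_M)^{-1}$. The matrices $T_j=Q_{j-1}^TA_jQ_j$ are upper triangular with positive diagonals, and their product is $\Sigma$. Hence $\sigma_i=\prod_j(T_j)_{ii}$. If every $p_j\ge1$, the scalar Hölder inequality and Lemma 2 give

$$\|X\|_{S_p}\le\prod_j\|A_j\|_{S_{p_j}}. \tag{6}$$

For arbitrary positive exponents, choose an integer $N\ge2$ with $Np_j\ge1$ for all $j$. Use the thin SVD $A_j=L_j\Sigma_jR_j^T$ to write $A_j$ as a product of $N$ matrices,

$$A_j=(L_j\Sigma_j^{1/N})\,\Sigma_j^{1/N}\cdots\Sigma_j^{1/N}\,(\Sigma_j^{1/N}R_j^T).$$

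Each of them has Schatten-$Np_j$ norm $\|A_j\|_{S_{p_j}}^{1/N}$, and the reciprocals of all $MN$ exponents sum to $1/p$. The case already proved, applied to these $MN$ factors, yields (6) in general.

The weighted AM–GM inequality now gives

$$\|X\|_{S_p}^p\le\prod_j\|A_j\|_{S_{p_j}}^p\le\sum_j\frac{p}{p_j}\|A_j\|_{S_{p_j}}^{p_j}.$$

Take $A_1=L\Sigma^{p/p_1}$, $A_M=\Sigma^{p/p_M}R^T$ and $A_j=\Sigma^{p/p_j}$ for $1<j<M$, padded with zeros to the prescribed sizes. Their product is $X$, and $\|A_j\|_{S_{p_j}}^{p_j}=\|X\|_{S_p}^p$ for every $j$, so equality holds throughout. ∎
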